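# A short proof of the sharpened LMN theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Håstad [5] sharpened the theorem of Linial, Mansour and Nisan [9] on the Fourier spectrum of small-depth circuits, and Tal [13] later found the tight bound. We give a short, self-contained proof of both results. For positive integers $d$ and $s$, a Boolean function computed by a depth $d$ circuit with at most $2^s$ and/or-gates has Fourier mass at most $4^d\,2^{-t/(80^d s^{d-1})}$ on sets of size at least $t$. The proof applies a single lemma once per level. This lemma takes the place of the switching lemma, the multi-switching lemma and the reduction to small bottom fanin.

Keywords: Constant depth circuits, Fourier concentration, random restrictions.

## 1 Introduction

Much of what is known about small-depth circuits comes from the random restrictions of Furst, Saxe and Sipser [2]. When most inputs are fixed at random, Håstad's switching lemma [4] shows that the subcircuits closest to the inputs are likely to become shallow decision trees. The circuit then loses a level.

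Linial, Mansour and Nisan [9] turned this into a statement about the Fourier transform, and from there into a learning algorithm. For depth $d$ and size $2^s$ they bounded the Fourier mass on sets of size at least $t$ by $2^{s-\Omega(t^{1/d})}$. Håstad [5] improved the bound to $2^{-\Omega(t/s^{d-1})}$ for $t\le s^d$ and to $2^{-\Omega((t/s)^{1/(d-1)})}$ for $t>s^d$. Most of his proof is a greedy process that removes bottom gates of large fanin. Rossman's switching lemma for DNFs of bounded size [11], proved by an entropy argument, gives another way of handling those gates.

Tal [13] showed that the first of Håstad's two bounds holds for all $t$. He builds on Håstad's multi-switching lemma [6], a close relative of which is due to Impagliazzo, Matthews and Paturi [7]. That lemma constructs one common decision tree at whose leaves many gates are simple at once. Tal's bound also follows from the decision tree estimates of Rossman [11, 12] and of Harsha, Molli and Shankar [3]. These use either multi-switching or a canonical decision tree for an entire formula.

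We give a shorter proof of Tal's bound, and hence of Håstad's theorem. It assumes nothing beyond the orthonormality of the characters. It uses no common or canonical decision tree, no encoding and no Chernoff bound, and it treats the bottom level like any other.

The obstacle in the classical argument is as follows. After a restriction, some gate may fail to reach decision tree depth $O(s)$, and the union bound limits the probability of this only to $2^{-\Theta(s)}$. For large $t$ this is far above the bound we want. Earlier proofs modify the process until failure is sufficiently rare. We instead estimate an exponential moment of the spectrum, and place it in a family of similar expectations whose largest member is $M$. The failures contribute only a fixed fraction of $M$. The result is an inequality $M\le K+\frac34M$, where $K$ is the bound for circuits with one level less.

Several ingredients are borrowed. Summing over the unset variables of the first unsatisfied clause, while carrying a side condition on the restriction, is Håstad's method [4, 6]. Setting these variables so that the clause becomes the first false one is Razborov's idea [10]; see also [1]. Letting a deep decision tree pay for the choice of a gate comes from [6, 7]. The effect of restrictions on the spectrum was computed in [9], and moments of the spectrum are used in [13]. Bounding a best constant in terms of itself is a standard device in analysis, used recently in a different argument for quantum circuits [8]. What we believe to be new is to carry the Fourier moment through the switching step as a weight, so that the failures can be absorbed.

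Section 2 fixes notation and proves two elementary facts about the moment. Section 3 contains the main lemma, and Section 4 deduces the theorem by induction on the depth. Section 5 records two further known results that follow from the same proof.

## 2 Preliminaries

Circuits consist of $\wedge$-gates and $\vee$-gates of unbounded fanin, with negations allowed on any wire. The size is the number of gates, and the depth is the largest number of gates on a path from an input to the output. Negations are not counted, and the gates need not be arranged in alternating levels.

All functions are defined on $\{0,1\}^n$. We write $D(g)$ for the smallest depth of a decision tree for $g$, so $D(g)=0$ exactly when $g$ is constant. A *$w$-CNF* is a function that can be written as a conjunction of clauses, each consisting of at most $w$ literals on distinct variables. The two constants are included.

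If $D(g)\le w$, then $g$ is a $w$-CNF, with one clause for each rejecting leaf, and so is its negation. Hence a gate whose inputs all have decision tree depth at most $w$ computes a $w$-CNF or the negation of one.

### 2.1 Restrictions

A restriction is a string $\rho\in\{0,1,*\}^n$, and the variables given the value $*$ are its *stars*. The function $f|_\rho$ overwrites the other variables with their values in $\rho$ and then applies $f$. It is again a function on $\{0,1\}^n$. Restrictions preserve the class of $w$-CNFs and do not increase $D$.

We write $\sigma\rho$ for the restriction that agrees with $\rho$ on the stars of $\sigma$ and with $\sigma$ elsewhere, so that $f|_{\sigma\rho}=(f|_\sigma)|_\rho$. For $B\subseteq[n]$, we view $\pi\in\{0,1\}^B$ as a restriction that fixes exactly $B$. A decision tree may start by querying all of $B$, and therefore

$$2^{D(g)}\le 2^{|B|}\sum_{\pi\in\{0,1\}^B}2^{D(g|_\pi)}. \tag{1}$$

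**Definition 2.1** *In a random restriction from $R_p$ the coordinates are independent. Each is a star with probability $p$ and a uniformly random bit otherwise.*

For $A\subseteq\{0,1\}^n$ let $\mu(A)=2^{-n}|A|$. We write $\rho\subseteq A$ if every way of filling in the stars of $\rho$ gives a point of $A$. If $\rho$ is drawn from $R_p$, filling in its stars at random gives a uniform point, so

$$\Pr[\rho\subseteq A]\le\mu(A). \tag{2}$$

### 2.2 Fourier transforms

For Fourier analysis we let Boolean functions take the values $\pm1$. We write $f=\sum_{\alpha\subseteq[n]}\hat f_\alpha\chi_\alpha$, where $\chi_\alpha(x)=(-1)^{\sum_{i\in\alpha}x_i}$. For $0<\delta\le1$ define

$$F(f,t)=\sum_{|\alpha|\ge t}\hat f_\alpha^2,\qquad \Psi_\delta(f)=\sum_\alpha(1+\delta)^{|\alpha|}\hat f_\alpha^2 .$$

A constant Boolean function has $\Psi_\delta=1$. Since $1+\delta\ge2^\delta$, we have

$$F(f,t)\le 2^{-\delta t}\,\Psi_\delta(f). \tag{3}$$

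**Lemma 2.2** *Let $0<\delta\le 1$ and $0<p\le1$.*

*(a) For every $B\subseteq[n]$ we have $\Psi_\delta(f)\le\sum_{\pi\in\{0,1\}^B}\Psi_\delta(f|_\pi)$.*

*(b) If $\rho$ is drawn from $R_p$, then $E[\Psi_\delta(f|_\rho)]=\Psi_{p\delta}(f)$.*

**Proof:** The coefficient of $f|_\pi$ at a set $\gamma$ disjoint from $B$ is $\sum_{\beta\subseteq B}\hat f_{\gamma\cup\beta}\chi_\beta(\pi)$, and all other coefficients vanish. By orthonormality, its square has average $\sum_{\beta\subseteq B}\hat f_{\gamma\cup\beta}^2$ over $\pi$. Thus

$$2^{-|B|}\sum_{\pi\in\{0,1\}^B}\Psi_\delta(f|_\pi)=\sum_\alpha(1+\delta)^{|\alpha\setminus B|}\hat f_\alpha^2 .$$

Part (a) follows because $(1+\delta)^{|\alpha|}\le2^{|B|}(1+\delta)^{|\alpha\setminus B|}$. For (b), let $B$ be the random set of variables fixed by $\rho$ and use $E[(1+\delta)^{|\alpha\setminus B|}]=(1+p\delta)^{|\alpha|}$. ■

## 3 Removing one level

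The following lemma says that, at the price of a factor 4, we may assume that a random restriction simplifies every gate on a level.

**Lemma 3.1** *Let $w\ge1$ and $k\ge0$ be integers, let $p=1/(80w)$, and let $0<\delta\le1$. Let $f$ be a Boolean function and let $g_1,\dots,g_m$ be $w$-CNFs, where $m\le2^k$. Suppose that $\Psi_\delta(f|_\sigma)\le K$ for every restriction $\sigma$ such that $D(g_i|_\sigma)\le k$ for all $i$. Then*

$$\Psi_{p\delta}(f)\le4K .$$

**Proof:** Draw $\rho$ from $R_p$. For a set $A\subseteq\{0,1\}^n$, a $w$-CNF $g$ and a restriction $\sigma$, define the random variable

$$X(A,g,\sigma)=\mathbf 1[\rho\subseteq A]\cdot2^{D(g|_\rho)}\cdot\Psi_\delta(f|_{\sigma\rho}).$$

Let $M$ be the smallest number such that

$$E[X(A,g,\sigma)]\le M\mu(A)\qquad\text{for all }A,\ g,\ \sigma. \tag{4}$$

It is finite, since there are finitely many triples and $X=0$ when $A$ is empty. Take $A$ to be the whole cube, $g$ constant and $\sigma$ all stars. Lemma 2.2(b) then gives $\Psi_{p\delta}(f)\le M$, so it suffices to prove $M\le4K$.

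Fix $A$, $g$ and $\sigma$. We split the expectation in (4) according to whether $g|_\rho$ is constant.

*The restrictions for which $g|_\rho$ is constant.* Here $2^{D(g|_\rho)}=1$. By hypothesis, either $\Psi_\delta(f|_{\sigma\rho})\le K$, or $D(g_i|_{\sigma\rho})\ge k+1$ for some $i$. In both cases

$$X(A,g,\sigma)\le K\cdot\mathbf 1[\rho\subseteq A]+2^{-k-1}\sum_{i=1}^m X(A,g_i|_\sigma,\sigma).$$

The right-hand side is nonnegative for every $\rho$. By (2), (4) and $m\le2^k$, these restrictions therefore contribute at most

$$\left(K+\tfrac12M\right)\mu(A). \tag{5}$$

*The restrictions for which $g|_\rho$ is not constant.* Write $g$ as an ordered list of distinct clauses, each with at most $w$ literals. For a clause $C$, let $A_C$ consist of the points of $A$ at which $C$ is the first false clause. For a set $B$ of variables of $C$, let $A_{C,B}$ consist of the points that agree outside $B$ with some point of $A_C$. The sets $A_C$ are disjoint, and we have

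$$\sum_C\mu(A_C)\le\mu(A),\qquad \mu(A_{C,B})\le2^{|B|}\mu(A_C). \tag{6}$$

Suppose that $\rho\subseteq A$ and that $g|_\rho$ is not constant. Let $C$ be the first clause in which $\rho$ makes no literal true, and let $B$ be the set of stars of $\rho$ in $C$. The clause exists because $g|_\rho$ is not identically true, and $B$ is nonempty because $g|_\rho$ is not identically false.

We claim that $\rho\subseteq A_{C,B}$. Take any completion of $\rho$ and reset the variables of $B$ so that $C$ becomes false. The new point is still a completion of $\rho$, so it lies in $A$ and satisfies all clauses before $C$. It thus lies in $A_C$, which proves the claim.

Since $B$ consists of stars, $\rho\pi=\pi\rho$ for every $\pi\in\{0,1\}^B$. Applying (1) to $g|_\rho$ and Lemma 2.2(a) to $f|_{\sigma\rho}$, we get

$$X(A,g,\sigma)\le \mathbf 1[\rho\text{ is }*\text{ on all of }B]\cdot 2^{|B|}\sum_{\pi,\pi'\in\{0,1\}^B}X(A_{C,B},\,g|_\pi,\,\sigma\pi'). \tag{7}$$

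The contribution of the present case is therefore at most the sum, over all fixed $C$ and nonempty $B$, of the expectation of the right-hand side of (7).

Fix such a pair. The functions $g|_\pi$ and $f|_{\sigma\pi'}$ do not depend on the variables in $B$, and neither does membership in $A_{C,B}$. Each of the $4^{|B|}$ terms of the sum in (7) is thus independent of the indicator in front, whose expectation is $p^{|B|}$. By (4) and (6), the right-hand side of (7) has expectation at most

$$p^{|B|}\cdot2^{|B|}\cdot4^{|B|}\cdot M\,2^{|B|}\mu(A_C)=(16p)^{|B|}M\mu(A_C).$$

A clause has at most $w$ variables, and $16p=1/(5w)$. Summing over nonempty $B$ and then over $C$ gives at most

$$\big((1+16p)^w-1\big)M\mu(A)\le(e^{1/5}-1)M\mu(A)\le\tfrac14M\mu(A). \tag{8}$$

Adding (5) and (8) shows that (4) holds with $K+\frac34M$ in place of $M$. By minimality $M\le K+\frac34M$, that is, $M\le4K$. ■

**Remark 3.2** *For constant $f$ the proof gives $E[2^{D(g|_\rho)}]\le4$ for every $w$-CNF $g$, which is a form of the switching lemma. The second case is the inductive step of that lemma with the weight $\Psi_\delta$ carried along. The first case does the work usually done by multi-switching.*

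## 4 Circuits of arbitrary depth

We now apply Lemma 3.1 once for each level. No bound on the bottom fanin is needed, since a gate that reads only literals is a 1-CNF or the negation of one.

**Theorem 4.1** *Let $d$ and $s$ be positive integers. If $f$ is computed by a circuit of depth at most $d$ and size at most $2^s$, then for every $t\ge0$,*

$$F(f,t)\le4^d\cdot2^{-t/(80^d s^{d-1})}.$$

**Proof:** We allow the inputs of the circuit to be arbitrary functions of decision tree depth at most $w$, where $1\le w\le s$. We prove by induction on $d$ that

$$\Psi_\delta(f)\le4^d\qquad\text{for }\ \delta=\frac1{80^d\,w\,s^{d-1}}. \tag{9}$$

The theorem follows from the case $w=1$ and (3).

If $d=1$, then $f$ or its negation is a $w$-CNF $g_1$. Whenever $D(g_1|_\sigma)=0$, the function $f|_\sigma$ is constant and $\Psi_1(f|_\sigma)=1$. Lemma 3.1 with $k=0$ and $K=1$ gives $\Psi_{1/(80w)}(f)\le4$.

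Now let $d\ge2$. Let $g_1,\dots,g_m$ be the functions computed by the gates that read no other gate, negated where necessary to make them $w$-CNFs. We have $m\le2^s$.

Suppose that $D(g_i|_\sigma)\le s$ for all $i$. Regarding these gates as inputs, we obtain a circuit for $f|_\sigma$ of depth at most $d-1$ and size at most $2^s$, all of whose inputs have decision tree depth at most $s$. By induction, $\Psi_{\delta'}(f|_\sigma)\le4^{d-1}$ for $\delta'=(80s)^{-(d-1)}$. Lemma 3.1 with $k=s$ and $K=4^{d-1}$ now gives $\Psi_{\delta'/(80w)}(f)\le4^d$, which is (9). ■

**Remark 4.2** *Since $F(f,t)\le1$, we have $F(f,t)\le F(f,t)^{1/(2d)}$. For $d\ge2$ the theorem therefore gives $F(f,t)\le2\cdot2^{-t/(cs)^{d-1}}$ with an absolute constant $c$. This is Tal's bound [13].*

We finally deduce the main theorem of [5]. As there, $d$ is a constant and $\Omega$ is read asymptotically, so that the bounds apply once the expression inside $\Omega$ exceeds a constant. Such a threshold is necessary, since $F(f,1)=1$ for $f=\chi_{\{1\}}$.

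**Corollary 4.3** ([5, Theorem 4.1]) *Fix $d\ge2$, and let $f$ be computed by a depth $d$ circuit of size at most $2^s$, where $s\ge1$ is real.*

1. *For $t\le s^d$ we have $F(f,t)\le2^{-\Omega(t/s^{d-1})}$.*
2. *For $t>s^d$ we have $F(f,t)\le2^{-\Omega((t/s)^{1/(d-1)})}$.*

**Proof:** Put $u=t/s^{d-1}$. Theorem 4.1, applied with $\lceil s\rceil\le2s$, gives $F(f,t)\le2^{2d-u/160^d}=2^{-\Omega(u)}$ in both ranges of $t$. This proves the first part. If $t>s^d$, then

$$u=s\cdot\frac t{s^d}\ \ge\ s\left(\frac t{s^d}\right)^{1/(d-1)}=\left(\frac ts\right)^{1/(d-1)},$$

which proves the second. ■

## 5 Parity and decision trees

Let $f$ be as in Theorem 4.1 and put $\delta=1/(80^ds^{d-1})$. The case $t=n$ of the theorem bounds the correlation of $f$ with parity:

$$|\hat f_{[n]}|\le2^d\cdot2^{-\delta n/2}.$$

For constant $d$ this is the bound of [6, 7]. Tal [13] shows that the exponent in Theorem 4.1 is tight up to the constant factor, which we have not tried to optimize.

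The proof also gives Rossman's bound [11] on the smallest number $L(f)$ of leaves in a decision tree for $f$.

**Theorem 5.1** *With $f$ and $\delta$ as above, $L(f)\le4^d\,2^{(1-\delta)n}$.*

**Proof:** The proof of (9) used only that $\Psi$ is nonnegative, equals 1 on constants and satisfies Lemma 2.2. We check the same for $\Phi_q(h)=E[L(h|_\tau)]$, where $\tau$ is drawn from $R_q$. The first two properties are clear.

Part (b) of Lemma 2.2 holds because independent restrictions from $R_p$ and $R_q$ compose to one from $R_{pq}$. For part (a), a tree for $h|_\tau$ may start by querying the stars of $\tau$ in $B$. Hence $L(h|_\tau)\le\sum_{\pi\in\{0,1\}^B}L(h|_{\pi\tau})$, and we take expectations. We conclude that $\Phi_\delta(f)\le4^d$.

For every $B$, the average of $L(f|_\pi)$ over $\pi\in\{0,1\}^B$ is at least $2^{-|B|}L(f)$. Letting $B$ be the set fixed by a restriction from $R_\delta$, we obtain

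$$4^d\ge L(f)\,E\big[2^{-|B|}\big]=L(f)\left(\frac{1+\delta}2\right)^n\ge L(f)\,2^{-(1-\delta)n}. \qquad ■$$
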